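\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\title{\bf Finding the Optimal $n$ in $n$-Step Temporal Difference Learning with Less Data than One Run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much data is needed to find the optimal $n$ in $n$-step temporal difference (TD) learning. The objective is the mean squared error relative to the true value function, averaged over a run of $T$ episodes with constant step-size $\alpha$. For tabular problems with a fixed horizon, we prove that
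\[
\Theta\Big(\alpha T\min\Big\{1,\frac{\log(1/\eps)}{\log(\alpha T)}\Big\}+\frac1{\eps^2}\Big)
\]
episodes are necessary and sufficient to find an $\eps$-optimal $n$, with no restriction on the number of states. The optimal $n$ can thus be found from a vanishing fraction of the data that a single run consumes. With linear function approximation in any dimension, the answer is $\Theta(\alpha T/\eps^2)$. Our algorithm is model-free. It replaces the run by two learners that take large steps on subsampled data, and then extrapolates in a damping parameter. The matching lower bounds apply to every procedure that learns from sampled episodes.
\end{abstract}

\section{Introduction}

Many reinforcement learning (RL) algorithms estimate the value function of a policy by $n$-step TD learning, in which the value of a state is moved towards the sum of $n$ rewards and a bootstrapped value. The error of this method depends on $n$, on the step-size $\alpha$ and on the length of the run. The best $n$ often lies strictly between one-step TD and Monte Carlo \cite[Chapter 7]{SB}.

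Mandal and Bhatnagar \cite{MB} posed the problem of finding, without a model, the $n$ that minimizes the root mean squared error (RMSE) for a given $\alpha$. They proposed a stochastic gradient search, analysed it asymptotically, and compared it with optimal computing budget allocation (OCBA) \cite{OCBA}. They left finite-time guarantees and the joint choice of $n$ and $\alpha$ for future work. Their search uses the mean squared $n$-step TD error in place of the RMSE. At the true value function, this TD error is a sum of $n$ orthogonal martingale differences, so its mean square is nondecreasing in $n$. We therefore work with the true error, and ask how much data its minimization requires.

Earlier work on the choice of $n$, or of the related parameter $\lambda$, is of three kinds. Singh and Dayan \cite{SD} compute exact error curves from a known model. The papers \cite{KS,MPWB,DW,CM} give upper bounds on the error as functions of the look-ahead. Validation methods \cite{Mann,LSK} choose among estimates that have already been trained. To compare the candidates after $T$ episodes, validation and OCBA both need at least $T$ episodes. General tuning methods try to avoid this cost by stopping runs early \cite{JT} or by fitting learning curves \cite{DSH}, but their success depends on the shape of those curves.

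We show that a full run is unnecessary, with no assumption on the learning curves. In the tabular case, $m$ episodes determine the optimal $n$, to any fixed accuracy, for runs of length up to the order $(m\log m)/\alpha$. No procedure can look further ahead. The closest results that we know are in statistics. The number of unseen species can be predicted a factor $\log m$ beyond a sample of size $m$ \cite{GT,VV,OSW}, and the error of the best linear predictor can be estimated from too little data to learn that predictor \cite{KV}. Our target is the error of a bootstrapping recursion, which couples the states and depends on the order of the data. To our knowledge, the sample complexity of tuning such a recursion has not been determined before.

The algorithm has two ingredients. First, a small step has the same mean as a large step taken with small probability. Two learners that subsample independently therefore reproduce the squared error of the run exactly. The use of two copies to obtain a second moment is familiar from averaging processes \cite{AL}, and a related exchange between step-size and noise appears in \cite{LMA}. Second, a damped update, similar to implicit TD \cite{Tamar}, tolerates still larger steps and so needs still less data. Damping changes the error. However, we show that the error is holomorphic in the damping parameter, with a dimension-free bound on a half-plane, so that the change can be removed by extrapolation. This bound uses a potential argument of the kind in \cite{SW}. Complex analysis was applied to the species problem in \cite{PW}, and our logarithmic lower bound uses the moment matching method of \cite{WY}. Our contributions are the following.
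\begin{enumerate}
\item We give an unbiased, model-free estimator of the differences in true error between candidates $n$. It reads a fraction of the $T$ episodes that is proportional to $\alpha$.
\item For tabular problems, we show that this estimator concentrates within a single run, and that extrapolation saves a further factor of order $\log(\alpha T)$.
\item We prove matching lower bounds in $\alpha$, $T$ and $\eps$. They show that the logarithmic saving is optimal for tables and impossible for general linear features (Theorem~\ref{thm}).
\item We extend the tabular guarantee to the error of the last iterate and to the joint choice of $n$ and $\alpha$.
\end{enumerate}
All bounds are finite-time. We have not optimized the constants or the powers of the horizon, and with our constants the logarithmic saving appears only for extremely long runs.

\section{The Proposed Methodology}

This section defines the problem and the algorithm. The letters $c,C$ denote positive universal constants that may change between occurrences, and $|\cdot|$ is the Euclidean norm.

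\subsection{$n$-step TD (TD($n$)) Algorithm}

Fix a policy in a finite Markov decision process with rewards in $[-1,1]$ and discount factor $\gamma\in[1/2,1)$. Let $V$ be its value function. Episodes $(S_0,R_1,\dots,S_{\ell-1},R_\ell)$ are independent and identically distributed. We assume that $\ell\le H$ almost surely, where $H$ is an integer with $H\ge1/(1-\gamma)$. Each state has a feature vector $\phi(s)\in\mathbb{R}^d$ with $|\phi(s)|\le1$. Write $\phi_t=\phi(S_t)$, and set features and rewards to zero after termination.

TD($n$) starts from $\theta=0$. In each episode it performs, for $t=0,\dots,\ell-1$ in turn,
\begin{equation}\label{td}
\delta_t=\sum_{j=0}^{n-1}\gamma^jR_{t+j+1}+\gamma^n\phi_{t+n}^\top\theta-\phi_t^\top\theta,
\qquad \theta\leftarrow\theta+\alpha\delta_t\phi_t .
\end{equation}
Let $\theta_k$ be the parameter after $k$ episodes. For $n\in D=\{1,\dots,H\}$, the objective is
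\[
J(n)=\frac1T\sum_{k=0}^{T-1}\E\,\MSE(\theta_k),\qquad
\MSE(\theta)=\E\sum_{t=0}^{\ell-1}\big(\phi_t^\top\theta-V(S_t)\big)^2 .
\]

We study two classes of problems. Neither restricts $d$ or the number of states.
\begin{itemize}
\item In the \emph{tabular class}, distinct states have distinct standard basis vectors as features, and $\alpha\le9/10$. We set $\beta=1$.
\item In the \emph{linear class}, the features are arbitrary and $\alpha\le1/(4H)$. We set $\beta=3/(8H)$.
\end{itemize}
We speak of \emph{indicator features} if every $\phi(s)$ is a standard basis vector. This covers the tabular class, and also state aggregation within the linear class. An example of the latter is a time-limited random walk whose table ignores the clock.

\begin{definition}
The sample complexity of a class is the least $m$ for which some procedure, given $\alpha,T,\gamma,H,\eps$ and $m$ episodes, returns $\hat n$ with $J(\hat n)\le\min_{n\in D}J(n)+\eps$ with probability at least $3/4$ on every problem in the class. We denote it by $m_{\rm tab}$ and $m_{\rm lin}$ for the two classes.
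\end{definition}

For an episode, let $\Phi$ be the matrix with rows $\phi_0^\top,\dots,\phi_{\ell-1}^\top$, and let $K=\Phi\Phi^\top$. Let $G$ be the vector of returns $G_t=\sum_{j\ge0}\gamma^jR_{t+j+1}$. Then $\|K\|\le H$, $|G_t|\le H$ and $|G|^2\le H^3$. Since $G_t$ has conditional mean $V(S_t)$,
\begin{equation}\label{val}
\E|G-\Phi\theta|^2=\MSE(\theta)+\sigma^2,
\end{equation}
where $\sigma^2$ does not depend on $\theta$ \cite[Section 11.6]{SB}. It is thus enough to estimate $J(n)+\sigma^2$.

\subsection{The Proposed Twin Algorithm}

Define $\ell\times\ell$ matrices by $(\Gamma v)_t=\gamma^nv_{t+n}$, where $v_t=0$ for $t\ge\ell$, and
\[
B=I-\Gamma,\qquad L_{ts}=\one\{s<t\}\,(\phi_t-\gamma^n\phi_{t+n})^\top\phi_s,\qquad W=B^{-1}(I+\alpha L).
\]
For a step-size $a$ and a damping parameter $z$, let
\begin{equation}\label{U}
U_{a,z}\,\theta=\theta+a\,\Phi^\top(W+zK)^{-1}(G-\Phi\theta).
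\end{equation}
This affine map can be computed from the episode alone. We shall see that $U_{\alpha,0}$ is one episode of TD($n$). In the tabular class, $U_{1+z,z}$ overwrites each visited entry by a geometrically weighted average of its $n$-step, $2n$-step, \dots\ returns, with ratio $z/(1+z)$.

\begin{alg}[A twin run]\label{a1}
The inputs are $n\in D$ and $z\ge0$. Set $a=\beta+z$, $p=\alpha/a$, $\theta^1=\theta^2=0$ and $Y=0$. For $k=1,\dots,T$:
\begin{enumerate}
\item Draw independent Bernoulli($p$) coins $\xi^0_k,\xi^1_k,\xi^2_k$. If all are zero, skip the round. Otherwise read a new episode.
\item If $\xi_k^0=1$, add $(G-\Phi\theta^1)^\top(G-\Phi\theta^2)/(pT)$ to $Y$.
\item For $i=1,2$, if $\xi_k^i=1$, set $\theta^i\leftarrow U_{a,z}\theta^i$.
\end{enumerate}
Return $Y$.
\end{alg}

A twin run reads at most $3pT$ episodes on average.

\begin{alg}[Selection of $n$]\label{a2}
The inputs are a pool of $m$ episodes, nodes $z_1,\dots,z_q\ge0$ and real weights $w_1,\dots,w_q$. Put $p_j=\alpha/(\beta+z_j)$. We require $m\ge6p_jT$ for every $j$.
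\begin{enumerate}
\item For each pair $(n,j)$, rewind the pool and perform $N_j=\lfloor m/(6p_jT)\rfloor$ twin runs with inputs $(n,z_j)$ on successive episodes. Let $\bar Y_{n,j}$ be the average output. If the pool runs out, stop and return $1$.
\item Return a minimizer $\hat n$ of $\hat F_n=\sum_jw_j\bar Y_{n,j}$.
\end{enumerate}
\end{alg}

The \emph{plain version} has $q=1$, $z_1=0$ and $w_1=1$. The \emph{extrapolated version} has parameters $q\ge1$ and $\rho\ge2$. With $b=(\beta-\alpha)/2$, it uses
\begin{equation}\label{nodes}
\begin{gathered}
u_j=\rho(1+j/q),\qquad z_j=b(u_j-1),\\
\mathcal B(u)=\prod_{j=1}^q\frac{u_j-u}{u_j+u},\qquad
w_j=\frac{-8\,\mathcal B(1)}{\mathcal B'(u_j)(u_j-1)(u_j+1)^3}.
\end{gathered}
\end{equation}

\section{Finite-Time Analysis}

We begin with an outline. Lemma~\ref{l1} identifies TD($n$) with $U_{\alpha,0}$. Lemma~\ref{l2} bounds the error of the damped recursion for complex $z$. Lemma~\ref{l3} shows that a twin run estimates this error without bias when $z\ge0$, and Lemma~\ref{l4} shows that the estimate concentrates for indicator features. Lemma~\ref{l5} controls the extrapolation to $z=0$. These results are combined in Proposition~\ref{p1}. Throughout,
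\[
Q_z=256H^7(1+|z|)^2 .
\]

\begin{lemma}\label{l1}
One episode of \eqref{td} maps $\theta$ to $U_{\alpha,0}\theta$. In both classes, $\|W\|\le2H$ and
\begin{equation}\label{pos}
W+W^\top\succeq\beta K+I/(4H).
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta$ be the parameter at the start of the episode. At step $t$ the parameter is $\theta+\alpha\sum_{s<t}\delta_s\phi_s$, and the reward sum in \eqref{td} equals $(BG)_t$. Hence $\delta=B(G-\Phi\theta)-\alpha L\delta$, that is, $W\delta=G-\Phi\theta$. The total increment is $\alpha\Phi^\top\delta$, which proves the first claim.

Next, $B^{-1}=\sum_{j\ge0}\Gamma^j$ has norm at most $H$. Since $\|\Gamma\|\le\gamma$,
\[
B^{-1}+B^{-\top}-I=B^{-1}(I-\Gamma\Gamma^\top)B^{-\top}\succeq\frac{1-\gamma}{1+\gamma}I\succeq\frac{I}{2H}.
\]
No state occurs twice in an episode, because a cycle of positive probability would allow arbitrarily long episodes. In the tabular class we therefore have $K=I$ and $L=0$, and both bounds follow.

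In general, the sum defining $(B^{-1}L)_{ts}$ telescopes to $\gamma^{jn}\phi_{t+jn}^\top\phi_s$, where $j\ge0$ is least with $t+jn>s$. All entries of $B^{-1}L$ are thus at most $1$ in modulus, so $\|B^{-1}L\|\le H$. In the linear class this gives $\|W\|\le2H$ and $W+W^\top\succeq I/2$. As $\beta K\preceq\frac38I$ and $H\ge2$, we obtain \eqref{pos}.
\end{proof}

\begin{lemma}\label{l2}
Let $z\in\mathbb C$ and $0<a\le\beta+2\re z$. Apply $U_{a,z}$ along any sequence of $j$ episodes, producing $\theta_0=0,\theta_1,\dots,\theta_j$. Then
\[
\sum_{k=1}^j|G^{(k)}-\Phi^{(k)}\theta_{k-1}|^2\le Q_z\,j,
\]
where the superscript indicates the episode.
\end{lemma}

\begin{proof}
By \eqref{pos}, $(W+zK)+(W+zK)^*\succeq aK+I/(4H)$. In particular $W+zK$ is invertible. Put $\delta=(W+zK)^{-1}(G-\Phi\theta)$, so that $\Phi\theta=G-(W+zK)\delta$. Then
\begin{align*}
|U_{a,z}\theta|^2-|\theta|^2&=2a\re(\delta^*\Phi\theta)+a^2\delta^*K\delta\\
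&\le a\Big(2|\delta||G|-\frac{|\delta|^2}{4H}\Big)\le a\Big(8H|G|^2-\frac{|\delta|^2}{8H}\Big).
\end{align*}
Summing over the episodes gives $\sum|\delta|^2\le64H^5j$. Finally, $|G-\Phi\theta|\le2H(1+|z|)|\delta|$.
\end{proof}

Let $\theta_k^z$ be the iterates of $U_{\alpha,z}$ along independent episodes, with $\theta_0^z=0$. Define
\[
F_n(z)=\frac1T\sum_{k=1}^T\E\big[(G^{(k)}-\Phi^{(k)}\theta^z_{k-1})^\top(G^{(k)}-\Phi^{(k)}\theta^z_{k-1})\big],
\]
with no complex conjugation. By \eqref{pos}, the matrices $(W+zK)^{-1}$ are holomorphic and uniformly bounded on $\re z>-\beta/2$. Hence $F_n$ is holomorphic there. Equation \eqref{val} and Lemmas~\ref{l1} and~\ref{l2} give
\begin{equation}\label{F}
F_n(0)=J(n)+\sigma^2,\qquad |F_n(z)|\le Q_z\quad\text{for }\re z\ge-b .
\end{equation}

In analysing a twin run, we attach an independent episode to every round, including the skipped ones. This does not change the law of $Y$.

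\begin{lemma}\label{l3}
The output of a twin run satisfies $\E Y=F_n(z)$ and $\E Y^2\le5Q_z^2\big(1+\frac1{pT}\big)$.
\end{lemma}

\begin{proof}
Condition on all episodes. Since \eqref{U} is affine and $pa=\alpha$, induction shows that the conditional mean of $\theta^i_k$ is $\theta_k^z$. The two learners and the coins $\xi^0$ are conditionally independent. Hence $\E Y=F_n(z)$.

Fix $i$, and let $e_k=|G^{(k)}-\Phi^{(k)}\theta^i_{k-1}|^2$ and $X=\sum_k\xi_k^ie_k$. Lemma~\ref{l2}, applied to the episodes used by learner $i$, gives $X\le Q_z\sum_k\xi_k^i$. So $\E X^2\le Q_z^2(p^2T^2+pT)$. The terms $(\xi^i_k-p)e_k$ are martingale differences, and
\[
\E\Big(\sum_k(\xi_k^i-p)e_k\Big)^2=p(1-p)\sum_k\E e_k^2\le\E\sum_k\xi_k^ie_k^2\le\E X^2 .
\]
It follows that $\E(p\sum_ke_k)^2\le4\E X^2$. The coins $\xi^0$ are independent of $(e_k)$, so
\[
\E\Big(\sum_k\xi_k^0e_k\Big)^2=\E\Big(p\sum_ke_k\Big)^2+p(1-p)\sum_k\E e_k^2\le5\E X^2 .
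\]
Finally, $pT|Y|$ is at most the average of $\sum_k\xi^0_ke_k$ over $i=1,2$.
\end{proof}

\begin{lemma}\label{l4}
For indicator features, $\Var Y\le27Q_z^2/(pT)$.
\end{lemma}

\begin{proof}
\emph{Step 1: positivity.} Call a single update \eqref{td} with step-size $1$ an overwrite. An overwrite has an entrywise nonnegative linear part, maps the cube $[-H,H]^d$ into itself, and changes only a visited coordinate. We show that $U_{a,z}$, with $a=\beta+z$, is a convex combination of compositions of overwrites, the identity included. It then has the same three properties.

In the tabular class, $U_{\beta,0}$ is itself such a composition. In the linear class, expanding each update as a mixture gives $U_{\alpha,0}=(1-\alpha)^\ell\,\mathrm{id}+(1-(1-\alpha)^\ell)M$, where $M$ is such a convex combination. The map $U_{\beta,0}=\mathrm{id}+(\beta/\alpha)(U_{\alpha,0}-\mathrm{id})$ gives $M$ a weight of at most $\beta H<1$, so it is one too. Now let $\pi=\beta/(\beta+z)$. We claim that
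\[
U_{a,z}=\sum_{j\ge1}\pi(1-\pi)^{j-1}U_{\beta,0}^{\,j}.
\]
It suffices to check this for $\theta$ in the cube. The residuals $r_j=G-\Phi U_{\beta,0}^j\theta$ are then bounded and satisfy $r_{j+1}=(I-\beta KW^{-1})r_j$. Thus $x=\sum_{j\ge0}(1-\pi)^jr_j$ satisfies $\pi(W+zK)W^{-1}x=r_0$. The right side of the claim adds $\beta\Phi^\top W^{-1}x=a\Phi^\top(W+zK)^{-1}r_0$ to $\theta$, as required.

\emph{Step 2: the influence of a coordinate.} Let $A=a\Phi^\top(W+zK)^{-1}\Phi$, $\bar A=\E A$ and $\mu=\E\Phi^\top\one$. Discard the coordinates that are never visited. For real $y$ and $\delta=(W+zK)^{-1}\Phi y$, Lemma~\ref{l1} gives
\[
y^\top Ay\ge\frac{a|\delta|^2}{8H}\ge\frac{|\Phi y|^2}{86H^4(1+z)^2}.
\]
So $\bar A$ is invertible. By Step~1, $I-\bar A$ is nonnegative with row sums at most $1$. As $0<p<1$, the nonnegative matrix $I-p\bar A$ has spectral radius less than $1$. Set
\[
y=p\sum_{j\ge0}(I-p\bar A^\top)^j\mu=\bar A^{-\top}\mu .
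\]
Then $y^\top\bar Ay=\mu^\top y\le\sqrt H(\E|\Phi y|^2)^{1/2}$. Comparing with the lower bound above,
\begin{equation}\label{infl}
(\E|\Phi y|^2)^{1/2}\le86H^{9/2}(1+z)^2 .
\end{equation}

\emph{Step 3: the variance.} Let $\mathcal F_k$ be generated by the episodes and coins of rounds $1,\dots,k$. Let $Y^{[k]}$ be the output when the three coins of round $k$ are replaced by zeros. Since $\E[Y^{[k]}\mid\mathcal F_k]$ is $\mathcal F_{k-1}$-measurable, the Doob decomposition gives
\[
\Var Y\le\sum_{k=1}^T\E\big(\E[Y-Y^{[k]}\mid\mathcal F_k]\big)^2 .
\]
The two runs agree unless some coin of round $k$ equals $1$. This event has probability at most $3p$ and is independent of the episode. On it, the contributions of round $k$ to $pTY$ differ by at most $4H^3$.

Let $\Delta_j$ be the vector of entrywise absolute differences between the two runs after round $j$, summed over both learners. By Step~1,
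\[
\Delta_k\le4H\,\Phi^{(k)\top}\one,\qquad \E[\Delta_j\mid\mathcal F_k]\le(I-p\bar A)^{j-k}\Delta_k\quad(j\ge k).
\]
Every residual has entries of modulus at most $2H$. So the contributions of round $j+1$ differ by at most $2H\xi^0_{j+1}\one^\top\Phi^{(j+1)}\Delta_j$, whose mean given $\mathcal F_j$ is $2Hp\,\mu^\top\Delta_j$. Summing over $j\ge k$,
\[
pT\,\big|\E[Y-Y^{[k]}\mid\mathcal F_k]\big|\le4H^3+8H^2\,\one^\top\Phi^{(k)}y .
\]
By \eqref{infl}, the right side has $L^2$ norm at most $3Q_z$. Hence $\Var Y\le T\cdot3p\cdot9Q_z^2/(pT)^2$.
\end{proof}

\begin{lemma}\label{l5}
The nodes and weights \eqref{nodes} satisfy
\[
\Big|F_n(0)-\sum_jw_jF_n(z_j)\Big|\le16Q_0e^{-q/\rho},\qquad\sum_j|w_j|\le22^q .
\]
\end{lemma}

\begin{proof}
On $\re u\ge0$, consider
\[
h(u)=\frac{8\,\mathcal B(1)\,F_n(b(u-1))}{\mathcal B(u)(u-1)(u+1)^3}.
\]
Its poles are $1$ and the $u_j$, with residues $F_n(0)$ and $-w_jF_n(z_j)$. By \eqref{F}, $|F_n(b(u-1))|\le4Q_0|u+1|^2$. Hence $h(u)=O(|u|^{-2})$ at infinity. On the imaginary axis $|\mathcal B|=1$, so $|h(it)|\le32Q_0\mathcal B(1)/(1+t^2)$. By the residue theorem, the sum of the residues has modulus at most $16Q_0\mathcal B(1)$. Moreover, $\mathcal B(1)\le\exp(-\sum_j2/u_j)\le e^{-q/\rho}$.

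For the second claim,
\[
\frac1{|\mathcal B'(u_j)|}=2u_j\prod_{i\ne j}\frac{u_i+u_j}{|u_i-u_j|}\le\frac{2u_j(4q)^{q-1}}{(j-1)!\,(q-j)!}.
\]
Since $16u/((u-1)(u+1)^3)\le2$ for $u\ge2$, we get $\sum_j|w_j|\le2(8q)^{q-1}/(q-1)!\le(8e)^q$.
\end{proof}

\begin{proposition}\label{p1}
Let $0<\eps\le1$, $\alpha T\ge1$ and $\tau=\alpha T/b$. With suitable parameters, Algorithm~\ref{a2} achieves
\[
\max_{n\in D}|\hat F_n-J(n)-\sigma^2|\le\eps/2
\]
with probability at least $7/8$, using
\begin{enumerate}
\item[(a)] $m\le CH^{16}\alpha T/\eps^2$ episodes in the linear class;
\item[(b)] $m\le C\tau\min\{1,\log(H/\eps)/\log\tau\}+CH^{15}/\eps^2$ episodes for indicator features.
\end{enumerate}
On this event, $J(\hat n)\le\min_nJ(n)+\eps$.
\end{proposition}

\begin{proof}
Extend the pool to an infinite independent sequence. For fixed $(n,j)$, the $N_j$ twin runs are then independent, and $N_j\ge m/(12p_jT)$. The number of episodes that they read is binomial with mean at most $m/2$. By the Chernoff bound, the actual pool runs out with probability at most $Hqe^{-m/6}$. This is below $1/16$ for each choice made below. We need no independence between different pairs $(n,j)$.

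(a) Use the plain version, for which $p_1T\le3H\alpha T$. By \eqref{F} and Lemma~\ref{l3}, $\hat F_n$ has mean $J(n)+\sigma^2$ and variance at most $60Q_0^2(p_1T+1)/m$. Apply Chebyshev's inequality and a union bound over the $H$ candidates.

(b) Let $\Lambda=\log(64Q_0/\eps)$. Suppose first that $\log\tau<64\Lambda$, and use the plain version. By Lemma~\ref{l4}, $\Var\hat F_n\le324Q_0^2/m$. So any $m\ge6\tau+CH^{15}/\eps^2$ suffices, which is within the stated bound.

Suppose now that $\log\tau\ge64\Lambda$. Use the extrapolated version with
\[
q=\lceil(\log\tau)/32\rceil,\qquad\rho=q/\Lambda\ge2,\qquad m=\lceil6\tau/\rho\rceil\le1+192\,\tau\Lambda/\log\tau .
\]
The pool is large enough, because $p_jT\le\alpha T/(bu_j)\le\tau/\rho$. By Lemmas~\ref{l3} and~\ref{l5}, the bias of $\hat F_n$ is at most $16Q_0e^{-\Lambda}=\eps/4$. Since $z_j\le q$, Lemmas~\ref{l4} and~\ref{l5} bound its standard deviation by
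\[
22^q\cdot18\,Q_0(1+q)^2/\sqrt m\le\tau^{-1/4}.
\]
Here we used $22^q\le22\tau^{1/10}$, $Q_0\le\tau^{1/64}$, $m\ge\tau/q$ and $\log\tau\ge900$. Both $H$ and $4/\eps$ are at most $\tau^{1/64}$. By Chebyshev's inequality, the probability that some $\hat F_n$ deviates from its mean by more than $\eps/4$ is at most $\tau^{3/64-1/2}<1/16$.
\end{proof}

\section{Lower Bounds and Main Result}

We now construct problems on which no procedure does better. Their episodes have at most two steps, so all $n\ge2$ give the same algorithm. If $|J(1)-J(2)|>\eps$, a successful procedure reveals the sign of $J(1)-J(2)$. By Pinsker's inequality, two problems with opposite signs then force $m\ge c/\mathrm{KL}$, where KL is the Kullback--Leibler divergence between their episode laws. In this section $\alpha T\ge2$ and $\eps\le\eps_0$, where $\eps_0$ is a small universal constant.

\begin{proposition}\label{p2}
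$m_{\rm lin}\ge c\,\alpha T/\eps^2$, even for $d=1$.
\end{proposition}

\begin{proof}
Let $h=1/400$, $s\in[h,1/8]$ and $x=s/(\alpha T)$. With probability $x$, the episode is one step with feature $1$ and reward $0$. Otherwise it has two steps, with features $\sqrt{h/(\alpha T)}$ and $0$, and rewards $v_1$ and $(v_2-v_1)/\gamma$. The first of these two states has value $v_2$, and its target under TD($n$) is $v_n$ for $n=1,2$.

The estimate at that state after $k$ episodes is $v_n\psi_k$, where $\psi_0=0$. A two-step episode maps $\psi$ to $\psi+(h/T)(1-\psi)$, and a one-step episode maps it to $(1-\alpha)\psi$. Thus $0\le\psi_k\le h$ for $k\le T$, and
\[
\E(\psi_{k+1}-\psi_k)\ge\frac hT\big((1-x)(1-h)-s\big)\ge\frac h{2T}.
\]
Let $M_i=T^{-1}\sum_{k<T}\E\psi_k^i$. Then $M_1\ge h/8$ and $M_1^2\le M_2\le hM_1$. Expanding the squares gives
\[
J(1)-J(2)=2(1-x)M_1(v_1-v_2)\big[(v_1+v_2)\kappa(s)-v_2\big],\qquad
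\kappa(s)=\frac{(1-x+s/h)M_2}{2(1-x)M_1}.
\]
The bounds on $M_1,M_2$ imply $s/16\le\kappa(s)\le s+h/2\le1/4$. In particular, $\kappa(1/8)-\kappa(h)\ge1/250$.

Divide $[h,1/8]$ into $N$ equal intervals. One of them, say $[s,s']$, has $\kappa(s')-\kappa(s)\ge1/(250N)$. Let $\bar\kappa$ be the midpoint of these two values, and take $v_1=(1-\bar\kappa)/2$ and $v_2=\bar\kappa/2$. The rewards lie in $[-1,1]$. At $s$ and $s'$, the differences $J(1)-J(2)$ have opposite signs and modulus at least $c/N$. This exceeds $\eps$ for a suitable $N$ of order $1/\eps$. The divergence between the two episode laws is at most $C/(N^2\alpha T)$.
\end{proof}

For the tabular class we use disjoint two-step paths. Path $i$ is chosen with probability $x_i$. Its first reward has mean $u_i-v$, and its second reward is $v/\gamma$. The error at the second state does not depend on $n$. After $j$ visits, the true value of the first state exceeds its mean estimate by
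\[
u_i(1-\alpha)^j+vj\alpha(1-\alpha)^{j-1}\quad(n=1),\qquad u_i(1-\alpha)^j\quad(n=2),
\]
as follows by induction on $j$. Noise in the first reward adds the same variance in both cases. After $k$ episodes, $j$ is binomial with parameters $k$ and $x_i$. Put $\bar\tau=\alpha(2-\alpha)T$, which lies in $[\alpha T,2\alpha T]$ and is at most $T$. Then
\begin{equation}\label{diff}
J(1)-J(2)=2v\sum_ix_iu_if(\bar\tau x_i)+v^2g,\qquad
f(y)=\frac{1-\alpha}{2-\alpha}\cdot\frac1T\sum_{k=1}^{T-1}\frac{ky}T\Big(1-\frac yT\Big)^{k-1},
\end{equation}
where $g\in[0,1]$ depends on neither the $u_i$ nor $v$. The following properties are read off term by term.
\begin{enumerate}
\item[(i)] On $[0,T]$, $0\le f\le1$ and $|yf'(y)|\le2$. On $[1/2,1]$, $f\ge c$.
\item[(ii)] $|f(y)|\le|y|e^{|y|}$ for all complex $y$.
\item[(iii)] $|f(-r)|\ge ce^{r/6}$ for $1\le r\le T$ and $T\ge8$. For this, keep the terms with $k\ge T/2$.
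\end{enumerate}

\begin{lemma}\label{l6}
There is a universal constant $C_1$ with the following property. Let $q\ge1$ and $r=C_1(1+q^2/M)$, where $r\le M\le T$. Then the error $\eta$ of best uniform approximation of $f$ on $[1,M]$ by polynomials of degree at most $q$ satisfies $\eta\ge e^{-Cr}$.
\end{lemma}

\begin{proof}
We use two classical facts \cite{Ran}. By Bernstein's lemma, a polynomial of degree $q$ bounded by $1$ on $[-1,1]$ is bounded at $w\in\mathbb C$ by $\max_\pm|w\pm\sqrt{w^2-1}|^q$. By the two-constants theorem, a holomorphic function bounded by $A$ in a bounded domain, and by $\eta$ on a boundary set of harmonic measure $\omega$ from a given point, is bounded at that point by $\eta^\omega A^{1-\omega}$.

Let $P$ be the best approximant, so that $|P|\le2$ on $[1,M]$. For $|y|\le2r$ and large $C_1$, Bernstein's lemma gives
\[
|P(y)|\le2\exp\big(Cq\sqrt{r/M}\big)\le2\exp\big(Cr/\sqrt{C_1}\big)\le2e^{r/12}.
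\]
By (ii) and (iii), $|f-P|\le e^{4r}$ on this disc and $|(f-P)(-r)|\ge1$. Also $|f-P|\le\eta$ on $[r/2,r]$. Apply the two-constants theorem at $-r$, in the disc slit along $[r/2,r]$. By scaling, the harmonic measure $\omega>0$ of the slit is universal. We obtain $1\le\eta^\omega e^{4r}$.
\end{proof}

\begin{proposition}\label{p3}
$m_{\rm tab}\ge c\,\alpha T\min\{1,\log(1/\eps)/\log(\alpha T)\}+c/\eps^2$.
\end{proposition}

\begin{proof}
It suffices to prove each term separately. For the second, take $N=\lceil\bar\tau\rceil$ equally likely paths with $u_i=u$ and first rewards in $\{-1,1\}$. Let $f_0=f(\bar\tau/N)\ge c$ and $v=f_0/4$. Then \eqref{diff} equals $2vf_0(u+g/8)$. The choices $u=-g/8\pm C\eps$ give differences of opposite signs and modulus above $\eps$, and divergence $O(\eps^2)$.

For the first term we may assume that $\bar\tau$ is large, since otherwise the second term dominates. By monotonicity in $\eps$, we may also assume $\eps\ge1/\bar\tau$. For a small constant $c_0$, set
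\[
m=\Big\lceil\frac{c_0\bar\tau\log(1/\eps)}{\log\bar\tau}\Big\rceil,\qquad q=\lceil2\log_2\bar\tau\rceil,\qquad M=\frac{q\bar\tau}{48m}.
\]
Then $q^2/M\le Cc_0\log(1/\eps)$ and $(\log\bar\tau)/(Cc_0)\le M\le\sqrt{\bar\tau}$. For small $c_0$, Lemma~\ref{l6} applies and gives $\eta\ge c\eps^{1/10}$. We show that $m$ episodes do not suffice.

By the duality for best approximation (see \cite{WY}), there are probability measures $\pi_0,\pi_1$ on $[1,M]$ with equal moments up to order $q$ and $\int f\,d\pi_0-\int f\,d\pi_1=2\eta$. Let $\nu_j(dy)=\pi_j(dy)/y$ on $[1,M]$, with the remaining mass at $0$. The laws $\nu_0,\nu_1$ have mean $1$, second moment at most $M$, and equal moments up to order $q$. The means of $yf(y)$ under them differ by $2\eta$.

Take $N=\lceil\bar\tau/2\rceil$ paths with $u_i=1/2$ and $N$ paths with $u_i=-1/2$. Let the rewards be deterministic, with $v=\eta/4$. Under the first prior, draw independent weights $y_i$ from $\nu_0$ for the first group and from $\nu_1$ for the second. Under the second prior, exchange the two laws. Put $Z=\sum_iy_i/\bar\tau$ and $x_i=y_i/(\bar\tau Z)$, choosing the $x_i$ arbitrarily if $Z=0$.

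By Chebyshev's inequality, with probability at least $0.99$,
\[
Z=1+O(\bar\tau^{-1/4}),\qquad\frac1{\bar\tau}\sum_i2u_iy_if(y_i)=\pm\frac{2N}{\bar\tau}\eta+O(\bar\tau^{-1/4}),
\]
where the sign is determined by the prior. By (i), replacing $f(y_i)$ by $f(y_i/Z)/Z$ changes the second expression by $O(\bar\tau^{-1/4})$. Since $\eta\ge c\bar\tau^{-1/10}$, equation \eqref{diff} yields
\[
\pm\big(J(1)-J(2)\big)\ge v\eta-v^2-O(v\bar\tau^{-1/4})\ge\eta^2/8>\eps .
\]

Now observe a Poisson number of episodes with mean $4mZ$. On the event above, at least $m$ episodes are observed with probability at least $0.99$. A successful procedure applied to the first $m$ of them would identify either prior with probability at least $0.73$.

The path counts are sufficient for this experiment. They are independent mixed Poisson variables, with intensities $\lambda_i=4my_i/\bar\tau\le q/12$. Expand $e^{-\lambda}\lambda^j/j!$ in powers of $\lambda$ and cancel the matching moments. The two laws of each count are then at $\ell_1$ distance at most $\sum_{k>q}(q/6)^k/k!\le2^{-q}$. So the total variation distance between the two experiments is at most $2N2^{-q}=O(1/\bar\tau)$. This is a contradiction.
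\end{proof}

\begin{theorem}\label{thm}
Let $\alpha T\ge2$ and $0<\eps\le\eps_0$. In the tabular class,
\[
c\Big(\alpha T\min\Big\{1,\frac{\log(1/\eps)}{\log(\alpha T)}\Big\}+\frac1{\eps^2}\Big)
\le m_{\rm tab}\le
C\Big(\alpha T\min\Big\{1,\frac{\log(H/\eps)}{\log(\alpha T)}\Big\}+\frac{H^{15}}{\eps^2}\Big).
\]
In the linear class,
\[
c\,\frac{\alpha T}{\eps^2}\le m_{\rm lin}\le CH^{16}\,\frac{\alpha T}{\eps^2}.
\]
Algorithm~\ref{a2} attains both upper bounds.
\end{theorem}

\begin{proof}
In the tabular class, $\tau=2\alpha T/(1-\alpha)$ lies between $2\alpha T$ and $20\alpha T$. The claims follow from Propositions~\ref{p1}, \ref{p2} and~\ref{p3}.
\end{proof}

\begin{remark}[The last iterate]
The tabular bounds also hold for the objective $\E\,\MSE(\theta_T)$, with $H^{15}/\eps^2$ replaced by $(H/\eps)^C$. For the lower bound, replace the average over $k$ in \eqref{diff} by the term $k=T$. Properties (i)--(iii) remain true.

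For the upper bound, let $e(k)=\E\,\MSE(\theta_k)$. As in Lemma~\ref{l3} with $z=0$, we have $e(k)+\sigma^2=\E(G-\Phi\theta_k^1)^\top(G-\Phi\theta_k^2)$ for a fresh episode. An entry of $\theta^i_{k+1}$ is determined by its last overwrite, by the last earlier overwrite of the entry from which it bootstrapped, and so on. This chain follows a path of positive probability, so it involves at most $H$ rounds. Deleting any other round leaves the entry unchanged.

Delete one of the $k+1$ rounds uniformly at random. The remaining rounds form a run of length $k$. The product above has modulus at most $4H^3$, and it changes with probability at most $2H^2/(k+1)$. Hence
\[
|e(k+1)-e(k)|\le16H^5/(k+1).
\]
Let $\vartheta=c\eps/H^5$. If $T<1/\vartheta$, then $(H/\eps)^C$ independent twin runs estimate $e(T)+\sigma^2$ directly through the product. Otherwise put $T'=\lfloor(1-\vartheta)T\rfloor$, and write $J_T$ for the objective at length $T$. Then $e(T)$ is within $\eps/4$ of $(TJ_T-T'J_{T'})/(T-T')$. It remains to apply Proposition~\ref{p1} at $T$ and $T'$ with accuracy $c\vartheta\eps$.
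\end{remark}

\begin{remark}[Joint choice of $n$ and $\alpha$]
The number of candidates enters Proposition~\ref{p1} only through union bounds, and all candidates share one pool. Given any finite list of pairs $(n,\alpha)$ with $2/T\le\alpha\le9/10$, we may estimate each objective with its own nodes and weights. The tabular upper bound then holds for finding an $\eps$-optimal pair, with $\alpha$ the largest step-size in the list and $H$ increased, if necessary, to the length of the list.
\end{remark}

\section{Conclusions}

We determined the number of episodes needed to find the optimal $n$ in constant step-size $n$-step TD, up to factors that depend only on the horizon. The run enters this number only through the product $\alpha T$. At fixed accuracy, it is of order $\alpha T/\log(\alpha T)$ for tabular problems and of order $\alpha T$ for linear function approximation. For example, with $\alpha=T^{-1/2}$, a number of episodes of order $\sqrt T$ suffices in any dimension. The lower bounds also limit what early stopping or learning-curve fitting can guarantee on these classes.

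Our analysis assumes episodes of bounded length, and it requires $\alpha\le1/(4H)$ when a table entry can recur within an episode. We have not evaluated the algorithm numerically. It remains open to remove these restrictions, to find the exact dependence on $H$, and to treat nonlinear function approximation, where the update is no longer affine.

\end{document}
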